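# A Level and Degree Bisection Method for Nonsmooth Nonconvex Functions with Inexact Data of Bounded Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Li, and Pang study a nonnegative locally Lipschitz function on $\mathbb R^n$ whose values have error at most $\eta$, whose subgradients are taken from Goldstein subdifferentials, and whose cutting planes overshoot it by at most $\beta$. Under additional compactness and semismoothness-type assumptions, their main theorem asserts finite termination with a convex combination of norm at most $\delta$ of subgradients returned within a ball of radius $\varepsilon$. We reach this conclusion without the additional assumptions, by a deterministic method that does not know $\eta$ or $\beta$. For $n\ge2$ it makes $O(n)+(C\kappa)^{n-1}$ oracle calls up to logarithmic factors, where $\kappa=(\beta+\eta)/(\varepsilon\delta)$ and $C$ is absolute. If $\eta\ge10^5\varepsilon\delta$ and the Goldstein radius of the oracle lies in $(0,\varepsilon]$, then the order $\kappa^{n-1}$ is optimal in each fixed dimension, even among randomized methods. Under the same conditions, $(c\kappa)^{n-1}/(\log\kappa)^7-1$ calls are necessary for all $n\ge3$, with $c>0$ absolute.

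## 1. Introduction

Bundle and level methods [1] tolerate errors in the data. In the convex case they attain an objective accuracy of the order of the errors [2]. Noll [3] and Hare, Sagastizábal, and Solodov [4] treat classes of nonconvex functions and obtain approximate criticality with a residual that depends on the errors. Gradient sampling with noise is studied in [5].

Building on [6], Shen, Li, and Pang [7] consider noisy values together with subgradients from a Goldstein subdifferential. Their standing hypothesis is that the cutting planes exceed the objective by a bounded amount. Their Theorem 8 asserts finite termination for arbitrary positive tolerances under two further assumptions. It gives no bound on the number of oracle calls.

The complexity of Goldstein stationarity is better understood for exact data. Randomized methods have dimension-free bounds, using gradients [8, 9] or even unbiased estimates of them [10]. Deterministic methods do not [11]. Kornowski [12] and Ding and Yuan [13] recently showed that their cost is exponential in the dimension. These results do not determine the cost of the persistent errors allowed in [7].

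This paper shows that this cost is governed by the ratio $\kappa=(\beta+\eta)/(\varepsilon\delta)$. Theorem 6 obtains the conclusion of [7, Theorem 8], by a different algorithm, under the standing hypotheses alone. Up to logarithms, it uses $O(n)+(C\kappa)^{n-1}$ calls. Theorem 10 gives nearly matching lower bounds when $\eta\ge10^5\varepsilon\delta$. They hold for deterministic methods even with exact subgradients and both further assumptions of [7]. They hold for randomized methods as soon as the oracle may round the query point before computing a gradient, however fine the rounding. With exact data, the method of [9] would solve the same instances in a number of calls independent of $n$ and $\kappa$.

Section 2 sets up the model and three tools. Section 3 states the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. The Model and the Basic Constructions

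Let $n\ge2$ and let $f:\mathbb R^n\to[0,\infty)$ be locally Lipschitz. We write $B(x,a)$ for the closed Euclidean ball, $\partial f$ for the Clarke subdifferential, and
$$\partial_a^Gf(x)=\operatorname{conv}\bigcup_{y\in B(x,a)}\partial f(y).$$
A point $x$ is *$(a,\delta)$-stationary* if $\operatorname{dist}(0,\partial_a^Gf(x))\le\delta$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_n,c_n$ depend only on $n$.

At $x$, the oracle returns $(f_x,g_x)$ such that
$$|f_x-f(x)|\le\eta,\qquad g_x\in\partial^G_{\sigma_x}f(x),\tag{1}$$
$$f_x+\langle g_x,w-x\rangle\le f(w)+\beta\qquad\text{for all }w\in\mathbb R^n,\tag{2}$$
where $\eta,\beta,\sigma_x\ge0$. Condition (1) is [7, (4)–(5)]. Condition (2) is the hypothesis imposed on the cutting planes after [7, (9)], and our upper bound uses it only at queried points.

Condition (2) does not require convexity. For example, suppose $f$ is an $L_0$-Lipschitz function plus $\frac\mu2\|\cdot\|^2$, with $\mu>0$ and $\sigma_x\le\sigma$. Then (1) implies (2) with $\beta=\eta+(2L_0+\mu\sigma)^2/(2\mu)$.

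The two further assumptions of [7], which we do not make, are the following.

- (A1) The set $\{x:f_x\le f_{x_0}\}$ is compact.
- (A2) Directional derivatives exist, and $f'(x;d)=\lim_{t\downarrow0}\langle g(t),d\rangle$ for $g(t)\in\partial^G_{\sigma_{x+td}}f(x+td)$.

Fix $\varepsilon,\delta>0$. A *certificate* consists of a point $\hat x$ and an explicit convex combination of oracle answers with
$$g^*\in\operatorname{conv}\{g_y:y\in B(\hat x,\varepsilon)\},\qquad\|g^*\|\le\delta.\tag{3}$$
This implies the stationarity condition of [7, Theorem 8]. If all $\sigma_x\le\sigma$, then $\hat x$ is $(\varepsilon+\sigma,\delta)$-stationary. We put
$$\gamma=\beta+\eta,\qquad\kappa=\frac{\gamma}{\varepsilon\delta},\qquad\tau=\frac{\varepsilon\delta}{8}.$$

Our first tool is the center of gravity method with an accuracy certificate in the sense of [14]. Given a ball $B$ and a vector field $w\mapsto v_w$, the *level procedure* starts from $K_0=B$. At step $k\ge1$ it evaluates $v$ at the centroid $w_k$ of $K_{k-1}$. It stops if the level set
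$$X_k=\{x\in B:\langle v_{w_i},x-w_i\rangle\le-\tau\text{ for all }i\le k\}$$
is empty. Otherwise it sets $K_k=\{x\in K_{k-1}:\langle v_{w_k},x-w_k\rangle\le0\}$.

**Lemma 1.** *If $B$ has radius $a$ and all $\|v_{w_i}\|\le\Lambda$, the procedure stops within $1+3n\log(1+2\Lambda a/\tau)$ evaluations. Its data then determine convex weights $\lambda_i$ with*
$$\sum_i\lambda_i\langle v_{w_i},x-w_i\rangle\ge-\tau\qquad\text{for all }x\in B.\tag{4}$$

*Proof.* Suppose $\bar x\in X_k$, and let $\alpha=\tau/(\tau+2\Lambda a)$. Then $v_{w_1},\dots,v_{w_k}$ are nonzero and $(1-\alpha)\bar x+\alpha B\subset K_k$. By Grünbaum's theorem [15], a cut through the centroid retains at most a fraction $1-1/e$ of the volume. Hence $\alpha^n\le(1-1/e)^k$, which bounds $k$. When $X_k$ is empty, the minimax theorem gives (4). □

When $v_w=g_w$, we call $\bar g=\sum_i\lambda_ig_{w_i}$ the *aggregate of $B$*. By (1) and (2), $\|g_w\|\le\max_{B(w,1)}f+\gamma$, so the procedure is finite on every ball.

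Next we choose a stability center. Given $x_0$, run the level procedure on $B(x_0,a_0)$ with
$$a_0=\varepsilon+\frac{4(f_{x_0})_+}{\delta},\qquad v_w=g_w+\frac\delta4s_w,\tag{5}$$
where $s_w$ is a subgradient of $\|\cdot-x_0\|$ at $w$. Among the queried points, let $z$ minimize $\varphi_w=f_w+\frac\delta4\|w-x_0\|$.

**Lemma 2.** *The aggregate $\bar g$ of any ball $B$ satisfies*
$$\langle\bar g,x-z\rangle\ge-2\gamma-\frac{\varepsilon\delta}4-\frac\delta4\max_{w\in B}\|w-z\|\qquad\text{for all }x\in B.\tag{6}$$

*Proof.* We claim that
$$f(x)+\beta+\tfrac\delta4\|x-x_0\|\ge\varphi_z-\tau\qquad\text{for all }x\in\mathbb R^n.$$
By (2), the left side is at least $\varphi_{w_i}+\langle v_{w_i},x-w_i\rangle$ for each point $w_i$ of the run (5). For $x\in B(x_0,a_0)$, the claim therefore follows from (4). For other $x$, the left side is at least $f_{x_0}=\varphi_{x_0}\ge\varphi_z$, because $x_0$ is the first point queried.

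Thus $f(w)\ge f_z-\beta-\tau-\frac\delta4\|w-z\|$ for all $w$. By (1) and (2),
$$\langle g_w,w-z\rangle\ge f_w-f(z)-\beta\ge-2\gamma-\tau-\tfrac\delta4\|w-z\|.$$
Average this inequality with the weights of the aggregate of $B$, and add (4). □

The last tool is a simplicial search. Labelling a triangulation goes back to Scarf [16], and the bisection follows the divide-and-conquer idea used for fixed points in [17, 18]. Let $h=\varepsilon/(2\sqrt n)$, and give the grid $z+h\mathbb Z^n$ its standard Freudenthal triangulation. Each simplex has diameter at most $\varepsilon/2$. Vector labels $\Gamma(y)\in\mathbb R^n$ at the grid points extend to a continuous map $\Gamma$ that is affine on each simplex.

**Lemma 3.** *Let $r\ge\varepsilon$, and suppose $\Gamma(y)=y-z$ at all grid points outside $B(z,r)$. Then a zero of $\Gamma$ can be found by inspecting at most $(Cr/\varepsilon)^{n-1}$ labels in $B(z,r)$.*

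*Proof.* Start with the box $z+[-2^kh,2^kh]^n$, where $r<2^kh\le2r$. On its boundary $\Gamma(x)=x-z$, so the Brouwer degree of $\Gamma$ on the box is one.

We maintain a box with known boundary labels, no boundary zero, and nonzero degree. Bisect a longest side and inspect the labels on the cut. If $\Gamma$ vanishes on the cut, stop. Otherwise, by additivity, one half has nonzero degree. This half can be identified without further labels, since the degree depends only on boundary values. Once the box is a single cell, all its labels are known and it contains a zero.

The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. By comparing volumes, a grid hyperplane therefore contains at most
$$\left(\frac{2\pi e}{n-1}\right)^{(n-1)/2}\left(\frac{r+\varepsilon}{h}\right)^{n-1}\le(Cr/\varepsilon)^{n-1}$$
grid points of $B(z,r)$.

For each $j$, at most $n$ cuts are made while the longest side is $2^jh$. Since $2^j\le8\sqrt n\,r/\varepsilon$, at most $n(4+\log_2\sqrt n)$ cuts have $2^j>r/\varepsilon$. The remaining cuts contain at most
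$$n\sum_{1\le 2^j\le r/\varepsilon}(2^j+1)^{n-1}\le2n(2r/\varepsilon)^{n-1}$$
grid points in total. Factors polynomial in $n$ are absorbed into $C^{n-1}$. □

## 3. Algorithm

**Algorithm 4.** The inputs are $x_0\in\mathbb R^n$ and $\varepsilon,\delta>0$.

*Step 0 (stability center).* Compute $z$ from the run (5).

*Step 1 (first stopping test).* Compute the aggregate $\bar g$ of $B(z,\varepsilon)$. If $\|\bar g\|\le\delta$, return $(z,\bar g)$. Otherwise set $r=4\varepsilon$.

*Step 2 (degree bisection).* For a grid point $y$, let $\bar g_y$ be the aggregate of $B(y,\varepsilon/2)$, computed only when needed. Use Lemma 3 to find a zero $\hat x$ for the labels
$$\Gamma(y)=\begin{cases}\bar g_y+\dfrac\delta r(y-z),&y\in B(z,r),\\[4pt] y-z,&y\notin B(z,r).\end{cases}$$
Write $\hat x=\sum_j\nu_jy_j$, where the $y_j$ are vertices of one simplex and the $\nu_j$ are positive convex weights.

*Step 3 (second stopping test).* If all $y_j\in B(z,r)$, return $\hat x$ and $g^*=\sum_j\nu_j\bar g_{y_j}$. Otherwise double $r$ and go to Step 2.

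We add three comments.

(a) The algorithm uses none of $\eta$, $\beta$, $\sigma_x$, or a Lipschitz constant.

(b) Function values are used only in Step 0. Afterwards a nonzero degree takes the place of the descent test, which the noise could make uninformative.

(c) The labels are aggregates because (6) then holds throughout the adjacent simplices. Single subgradients would introduce an error proportional to $\varepsilon\|g_y\|$.

## 4. Convergence Analysis

We count oracle calls only. In particular, the arithmetic needed for centroids and degrees is not counted.

**Lemma 5.** *The following statements hold.*

(i) *Every output of Algorithm 4 is a certificate.*

(ii) *If $\kappa\le1/4$, the algorithm stops at Step 1.*

(iii) *If $r\ge(4\kappa+2)\varepsilon$, the test in Step 3 succeeds.*

*Proof.* (i) This is clear at Step 1. At Step 3, the equation $\Gamma(\hat x)=0$ gives $g^*=-\frac\delta r(\hat x-z)$, and $\hat x\in B(z,r)$. Hence $\|g^*\|\le\delta$. Moreover, $B(y_j,\varepsilon/2)\subset B(\hat x,\varepsilon)$ for each $j$.

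(ii) If $\bar g\ne0$, apply (6) at $x=z-\varepsilon\bar g/\|\bar g\|$. This gives $\varepsilon\|\bar g\|\le2\gamma+\varepsilon\delta/2\le\varepsilon\delta$.

(iii) Suppose some $y_j$ lies outside $B(z,r)$. Then $s=\|\hat x-z\|>r-\varepsilon/2$. Since $r\ge4\varepsilon$, every $y_j$ satisfies
$$\langle y_j-z,\hat x-z\rangle\ge s(s-\varepsilon/2)\ge\tfrac34sr>0.$$
If $y_j\in B(z,r)$, apply (6) to the ball $B(y_j,\varepsilon/2)$, which contains $\hat x$. We obtain
$$\langle\Gamma(y_j),\hat x-z\rangle\ge\frac34\delta s-2\gamma-\frac{\varepsilon\delta}4-\frac\delta4(s+\varepsilon)=\frac\delta2\bigl(s-(4\kappa+1)\varepsilon\bigr)>0.$$
So all the labels $\Gamma(y_j)$ have positive inner product with $\hat x-z$. This contradicts $\Gamma(\hat x)=0$. □

**Theorem 6.** *Let $n\ge2$, let $f\ge0$ be locally Lipschitz, and assume (1) and (2). For all $\varepsilon,\delta>0$, Algorithm 4 stops with a certificate (3). If $L$ bounds the norms of the subgradients it receives, it makes at most*
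$$Cn\log\Bigl(2+\frac{f(x_0)}{\varepsilon\delta}\Bigr)+\bigl(Cn+(C\kappa)^{n-1}\bigr)\log\Bigl(2+\frac L\delta\Bigr)\tag{7}$$
*oracle calls. The term $(C\kappa)^{n-1}$ can be omitted if $\kappa\le1/4$.*

*Proof.* Each step is finite, so Lemma 5 gives termination and correctness.

We have $a_0/\varepsilon\le1+4\kappa+4f(x_0)/(\varepsilon\delta)$. By Lemma 1, Step 0 costs at most
$$Cn\Bigl[\log\Bigl(2+\frac{f(x_0)}{\varepsilon\delta}\Bigr)+\log(1+\kappa)+\log\Bigl(2+\frac L\delta\Bigr)\Bigr].$$
Each later aggregate costs at most $Cn\log(2+L/\delta)$. With Lemma 5(ii), this settles the case $\kappa\le1/4$.

If $\kappa>1/4$, Lemma 5(iii) shows that every radius used satisfies $r\le(8\kappa+4)\varepsilon\le24\kappa\varepsilon$. Summing the bound of Lemma 3 over the doublings gives at most $(C\kappa)^{n-1}$ aggregates. The factor $Cn$ and the term $Cn\log(1+\kappa)$ are absorbed by enlarging $C$. □

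## 5. Lower Bounds

Fix $\varepsilon,\delta,\eta,\beta,\sigma$, all known to the algorithm, and take $x_0=0$. An *instance* consists of

- a nonnegative, coercive, semialgebraic, $50\delta$-Lipschitz function $f$ with $f(0)\le10^5\varepsilon\delta$, and
- an oracle that satisfies (A1), and satisfies (1) and (2) at every point with $\sigma_x=\sigma$.

When $\sigma=0$, (A2) also holds, since locally Lipschitz semialgebraic functions are semismooth [19].

A *$q$-call solver* is an algorithm that, on every instance, makes at most $q$ calls and returns a $(2\varepsilon,\delta)$-stationary point with probability at least $1/2$. It may be randomized if $\sigma>0$, and we require it to be deterministic if $\sigma=0$. It need not supply a certificate.

We reduce from a fixed point problem. For $r\ge1$, let $\mathcal V_r$ be the set of $1$-Lipschitz maps $V:\mathbb R^n\to\mathbb R^n$ such that
$$\|V(x)\|\ge1\quad\text{and}\quad\langle V(x),x\rangle\ge0\qquad\text{whenever }\|x\|\ge r.$$
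Let $N_n(r)$ be the least number of evaluations with which a randomized algorithm finds, for every $V\in\mathcal V_r$, a point with $\|V(x)\|<1$ with probability at least $2/5$.

The reduction inserts small affine pieces with prescribed slopes into a function with a hidden descent direction. This device comes from the resisting oracles of [11, 12]. Here the value error conceals the hidden direction, and the slopes encode $V$.

**Lemma 7.** *If $\eta\ge10^5\varepsilon\delta$ and $1\le r\le10^{-6}\kappa$, then every $q$-call solver has $q\ge N_n(r)$.*

*Proof.* Rescale the variable and the values so that $\varepsilon=1/2000$ and $\delta=1/50$. Then $\eta\ge1$ and $\gamma\ge10r$. Put $\theta=2\varepsilon=10^{-3}$ and $R=r+1$, and let $P$ be the projection onto the unit ball. Given $V\in\mathcal V_r$, define
$$\chi(x)=\min\{1,(\|x\|-r)_+\},\qquad G(x)=P\bigl(2(1-\chi(x))P(V(x))+2\chi(x)P(x)\bigr).$$
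The map $G$ is $6$-Lipschitz and equals $x/\|x\|$ for $\|x\|\ge R$. Also $\|G(x)\|=1$ whenever $\|V(x)\|\ge1$, because a convex combination of two unit vectors with nonnegative inner product has norm at least $1/\sqrt2$.

*The function.* Choose independently a uniform unit vector $\omega$ in the first coordinate plane and a uniform $\xi\in[0,1]$. Put
$$S(x)=\tfrac12\operatorname{dist}(\langle\omega,x\rangle+\xi,\mathbb Z).$$
Let $Y$ be a finite set or a lattice, to be specified below. Take $\rho\in(0,\theta]$ so small that the balls $B(y,\rho)$, $y\in Y$, are disjoint. Outside these balls let $S_Y=S$. On $B(y,\rho)$ let
$$S_Y(x)=\max\Bigl\{S(x),\ \min\bigl\{S(y)+\tfrac{\theta\rho}2+\langle G(y),x-y\rangle,\ S(x)+\theta(\rho-\|x-y\|)\bigr\}\Bigr\}.$$
This equals $S$ on the boundary of the ball, and it is affine with gradient $G(y)$ near $y$. Thus $S_Y$ is $1$-Lipschitz, with values in $[0,1/2]$. Define
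$$f(x)=\max\{S_Y(x),\|x\|-R\},\qquad F(x)=(\|x\|-R)_+,\qquad f_x=F(x)+1-\eta.$$
Then $f$ is $1$-Lipschitz and $F\le f\le F+1/2$. It equals $\|x\|-R$ for $\|x\|\ge R+1/2$, so it is coercive and semialgebraic. The value condition in (1) and (A1) both hold.

Moreover, $\partial f(y)=\{G(y)\}$ for $y\in Y$. Indeed, if $\|y\|<R$, only the first piece of $f$ is active near $y$. Otherwise both pieces are smooth near $y$ and have gradient $G(y)$ at $y$.

*Condition (2).* Let $g\in\partial f(y)$, where $y$ is any point with $\|y-x\|\le1$. Then $F(y)-\langle g,y\rangle\le R+2$. This is immediate if $\|y\|\le R+1$, and otherwise the left side equals $-R$. Hence $F(x)-\langle g,x\rangle\le R+4$. Since $\langle g,w\rangle\le f(w)+R$,
$$f_x+\langle g,w-x\rangle\le f(w)+2r+7-\eta\le f(w)+\beta.$$

*Stationary points.* Fix $x$ with $\|V(x)\|\ge1$. The event
$$\operatorname{dist}\bigl(\langle\omega,x\rangle+\xi,\tfrac12\mathbb Z\bigr)>\theta\quad\text{and}\quad|\langle\omega,G(x)\rangle|\le0.99$$
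fails with probability at most $4\theta+\frac2\pi\arccos0.99<\frac1{10}$. On this event, $S$ is affine near $B(x,\theta)$, with gradient $\omega'/2$ for some $\omega'\in\{\omega,-\omega\}$.

At a point of $B(x,\theta)$, each subgradient of an active piece of $f$ either lies within $\theta$ of $\omega'/2$ or equals $G(y)$ for some $y\in B(x,2\theta)$. So $\partial^G_\theta f(x)$ lies within $12\theta$ of the segment $[\omega'/2,G(x)]$. This segment has distance at least $\frac12\sqrt{0.005}>0.035$ from the origin. Since $0.035-12\theta>\delta$, we conclude that
$$\|V(x)\|\ge1\quad\Longrightarrow\quad\Pr_{\omega,\xi}\bigl[x\text{ is }(2\varepsilon,\delta)\text{-stationary}\bigr]\le\tfrac1{10}.\tag{8}$$

*The case $\sigma>0$.* Let $Y$ be a lattice so fine that a nearest lattice point $y(x)$ is always within $\min\{\sigma,1\}$ of $x$. Set $g_x=G(y(x))=\nabla f(y(x))$. This defines an instance for each $(\omega,\xi)$. Each answer is computed from one value of $V$ and does not depend on $(\omega,\xi)$. Hence the output $\hat x$ is independent of $(\omega,\xi)$. By (8), $\|V(\hat x)\|<1$ with probability at least $\frac12-\frac1{10}$.

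*The case $\sigma=0$.* Answer each query $x$ by $(f_x,G(x))$ until the solver stops or has made $q$ calls, and let $Y$ be the set of queried points. For every $(\omega,\xi)$, these answers belong to the instance given by $f$ and any selection $g_x\in\partial f(x)$. So the solver stops, and its output $\hat x$ is $(2\varepsilon,\delta)$-stationary for all $(\omega,\xi)$. By (8), $\|V(\hat x)\|<1$. □

In fixed dimension we use a theorem of Chen and Teng [20, Theorem 2.2]. Call $\psi:\{1,\dots,m\}^n\to\{0,\pm e_1,\dots,\pm e_n\}$ a *Brouwer function* if $y+\psi(y)$ always lies in the grid and no two points at $\ell_\infty$-distance one have opposite nonzero values. Their theorem states that, for $n\ge2$ and large $m$, a randomized algorithm finding a zero of every Brouwer function needs at least $c_nm^{n-1}$ expected queries in the worst case.

**Lemma 8.** *For $n\ge2$ and $r\ge1$, we have $N_n(r)+1\ge c_nr^{n-1}$.*

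*Proof.* Center the cube $[1,m]^n$ at the origin, and let $\Pi$ be the projection onto it. Let $\bar\psi$ be the simplicial interpolant of $\psi$, and put
$$V_0(x)=x-\Pi x-\bar\psi(\Pi x).$$
On a simplex with no zero vertex, $\|\bar\psi\|_1=1$. By the boundary condition, $x-\Pi x$ and $-\bar\psi(\Pi x)$ never have opposite signs in a coordinate. So $\|V_0(x)\|<n^{-1/2}$ implies that a simplex containing $\Pi x$ has a zero vertex.

The map $V_0$ is $C_n$-Lipschitz, and $\|V_0(x)-x\|\le\|x\|/2$ for $\|x\|\ge2\sqrt n\,m$. Therefore $\sqrt n\,V_0(\cdot/(\sqrt nC_n))\in\mathcal V_r$ whenever $r\ge2nC_nm$.

One evaluation, or one check of an output, costs at most $n+1$ queries to $\psi$. Repeating until success finds a zero with at most $\frac52(n+1)(N_n(r)+1)$ expected queries. This proves the claim for large $r$, and decreasing $c_n$ covers all $r\ge1$. □

The constant in [20] decays like $e^{-Cn^2}$. A bound $2^{\Omega(n)}$ at fixed accuracy on the Euclidean ball appears in [21]. To match (7) we need the joint dependence on $n$ and $r$. The next proof uses the idea of [17] of encoding paths as thin tubes in a vector field, with a random permutation prescribing the connections.

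**Lemma 9.** *For $n\ge3$ and $r\ge3$, we have $N_n(r)+1\ge(cr)^{n-1}/(\log r)^7$.*

*Proof.* Let $d=n-1$, and let $T\ge10$ be an integer.

*(i) Routes.* Let $Z\subset\mathbb R^d$ be a maximal set with pairwise distances at least $1$. Every point is within distance $1$ of $Z$. A ball of radius $a\ge1$ contains between $(a-1)^d$ and $(2a+1)^d$ points of $Z$. Choose $s\in Z\cap B(6Te_1,1)$ and put
$$U_0=Z\cap B(3Te_1,T),\qquad U=U_0\cup\{s\},\qquad W=|U|.$$
Then $(T/2)^d\le W\le(3T)^d$.

For $(u,w)\in U^2$ and $0\le j\le T$, fix a point $z_{uw}(j)\in Z$ nearest to $u+\frac jT(w-u)$. Consecutive points of this route are at most $7$ apart. For $z\in Z$, let
$$E(z,j)=\{(u,w)\in U^2:z_{uw}(j)=z\}.$$
If $j\ge T/2$, each $u$ confines $w$ to a ball of radius $2$. If $j\le T/2$, the roles are reversed. Hence $|E(z,j)|\le5^dW$.

Let $M=\lceil10\cdot5^d\log T\rceil$. Call a permutation $\pi$ of $U$ *regular* if each $E(z,j)$ contains at most $M$ pairs $(u,\pi(u))$. If $M>W$, every permutation is regular. Otherwise, for uniform $\pi$, a given set contains at least $M$ such pairs with probability at most
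$$\binom{5^dW}{M}\frac{(W-M)!}{W!}\le\Bigl(\frac{e^25^d}{M}\Bigr)^M\le e^{-M}.$$
At most $(T+1)W^2\le T^{5d}$ of these sets are nonempty. So $\pi$ is regular with probability at least $0.99$.

*(ii) Separating the routes.* A *slot* is a triple $(z,j,k)$ with site $z\in Z\cap B(0,7T)$, level $j\in\mathbb Z/T\mathbb Z$, and $1\le k\le M$. A *link* of level $j$ is a pair of slots $(z,j,k),(z',j+1,k')$ with $\|z-z'\|\le7$. We give each slot a position $p(z,j,k)\in B(z,1)$. A link then describes a uniform motion between two positions in unit time. This motion has speed at most $9$ and stays within $8$ of both sites.

Put $\rho=c_0(\log T)^{-6/d}$, where $c_0\le1$ is a small absolute constant. We claim that the positions can be chosen so that any two links of the same level with no common slot are more than $2\rho$ apart at each time.

Choose the positions independently and uniformly. Only links whose initial sites are within $18$ can fail. If two links fail, they are within $20\rho$ at one of at most $2/\rho$ prescribed times. At a fixed time, one endpoint of the first link has weight at least $1/2$. Conditioning on the other three endpoints bounds the probability at that time by $(40\rho)^d$. So each failure event has probability at most $2\cdot40^d\rho^{d-1}$.

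The four sites in such an event are within $32$ of each other. The event therefore shares a slot with at most $C^dM^3$ others. By the Lovász local lemma [22], all failures can be avoided if
$$e\cdot2\cdot40^d\rho^{d-1}\,(C^dM^3+1)\le1.$$
This holds for small $c_0$, because $\rho^{d-1}\le c_0^{d/2}(\log T)^{-3}$.

Fix such positions, independently of $\pi$, and put $p_u=p(u,0,1)$. Applying the claim to the links from $(u,0,1)$ to $(u,1,1)$ shows that the points $p_u$ are more than $2\rho$ apart.

For regular $\pi$, let $v=\pi^{-1}(s)$, and call the pairs $(u,\pi(u))$ with $u\ne v$ *present*. Fix an order on $U^2$, and assign the $k$th present pair of $E(z,j)$ to the slot $(z,j,k)$. Following the links gives trajectories $c_u:[0,T]\to\mathbb R^d$, $u\ne v$, from $p_u$ to $p_{\pi(u)}$. At each time they are more than $2\rho$ apart. Set $c_u(t)=p_u$ for $t<0$.

*(iii) The field.* Write $x=(y,t)\in\mathbb R^d\times\mathbb R$, and put
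$$b(y)=(1-\|y\|/\rho)_+\,(y/\rho,-2)\in\mathbb R^n.$$
For $a=\|y\|/\rho\le1$,
$$\|e_n+b(y)\|^2=a^2(1-a)^2+1-4a(1-a)\in[1/16,1].$$
On the set $D=\{y_1\ge0,\ -1\le t\le T\}$, define
$$H(y,t)=e_n+(-t)_+\,b(y-p_v)+\sum_{u\ne v}b(y-c_u(t)).$$
Outside $D$, put $\tilde y=(|y_1|+\operatorname{dist}(t,[-1,T]),y_2,\dots,y_d)$ and define
$$H(y,t)=e_n+\mathbf 1_{\{t<-1\}}\,b(y-p_s)+\sum_{u\in U_0}b(\tilde y-p_u).$$

The two formulas have the same limits on the boundary of $D$. The common value is $e_n$ at $y_1=0$, it is $e_n+\sum_{u\in U}b(y-p_u)$ at $t=-1$, and it is $e_n+\sum_{u\in U_0}b(y-p_u)$ at $t=T$. In the second formula, the term with $p_s$ is supported in $y_1\ge6T-3$, while the sum is supported in $|y_1|\le4T+2$.

Thus $H$ is continuous, and at most one $b$-term is nonzero at any point. It follows that $H$ is $C/\rho$-Lipschitz, that $\|H\|\le1$, and that $\|H\|\ge1/4$ outside the cell
$$A_v=\{\|y-p_v\|<\rho,\ -1<t<0\}.$$

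We now adjust the field at infinity. For this adjustment only, move the origin to $(p_s,0)$. For $\|x\|\ge20T$ we then have $H=e_n+\mathbf 1_{\{t<0\}}b(y)$. With $P$ the projection onto the unit ball of $\mathbb R^d$, put
$$K(x)=\bigl(P(y/\rho),\,t/\|x\|\bigr),\qquad\chi=\min\{1,(\|x\|-20T)_+\},\qquad V_0=(1-\chi)H+\chi K,$$
where $V_0=H$ wherever $\chi=0$. Let $\|x\|\ge20T$.

- If $\|y\|<\rho/4$, the last coordinates of $H$ and $K$ both have the sign of $t$ and modulus at least $1/2$. So $\|V_0\|\ge1/2$.
- If $\|y\|\ge\rho/4$, the $y$-components of $H$ and $K$ are nonnegative multiples of $y$. So $\|V_0\|\ge\max\{\chi/4,\ 1/4-3\chi\}\ge1/52$.

Hence $\|V_0\|\ge1/52$ outside $A_v$. Also $V_0$ is $C/\rho$-Lipschitz, and $\langle V_0(x),x\rangle\ge0$ for $\|x\|\ge21T$. For a suitable absolute $C_1\ge1$, we obtain
$$V_\pi:=52\,V_0(\rho\,\cdot/C_1)\in\mathcal V_r\qquad\text{whenever }r\ge21C_1T/\rho.\tag{9}$$
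These changes of variables do not depend on $\pi$, so we describe queries in the original coordinates.

*(iv) What one evaluation reveals.* For $x\notin D$ the field does not depend on $\pi$, and we put $Q(x)=\emptyset$. For $x=(y,t)\in D$, fix $j\in\{0,\dots,T-1\}$ with $t_+\in[j,j+1]$, and put
$$Q(x)=\bigcup_{z\in Z\cap B(y,9)}\bigl(E(z,j)\cup E(z,j+1)\bigr).$$
This set does not depend on $\pi$. For regular $\pi$ it contains at most $m=2\cdot19^dM$ present pairs.

These present pairs determine the field at $x$. Indeed, if $t\ge0$, a trajectory within $\rho$ of $y$ has both current sites in $B(y,9)$, and its two slots are determined by the present pairs at those sites. If $t<0$, a nearby $u\in U$ equals $v$ exactly when $E(u,0)=\{u\}\times U$ contains no present pair. Finally,
$$x\in A_v\quad\Longrightarrow\quad\{v\}\times U\subset Q(x).\tag{10}$$

*(v) Counting queries.* Suppose $r$ satisfies the condition in (9). Consider an algorithm that makes $q$ evaluations and succeeds with probability at least $2/5$ on $\mathcal V_r$. Count its output as one more query.

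For regular $\pi$ and a fixed random seed, let $X(\pi)\subset U$ consist of the second entries of the present pairs lying in $Q(x)$ for some query $x$ of the run on $V_\pi$. For other $\pi$, let $X(\pi)=\emptyset$. Then $|X(\pi)|\le(q+1)m$.

Choose $\pi$ and $w\in U$ uniformly, independently of each other and of the seed. Obtain $\pi'$ from $\pi$ by exchanging the values $s$ and $w$. Then $\pi'$ is also uniform and independent of $w$ and the seed.

Suppose that $\pi$ and $\pi'$ are regular, that $w\ne s$, and that the run on $V_\pi$ succeeds. With $u=\pi^{-1}(w)$, the present pairs of $\pi'$ are those of $\pi$ with $(u,w)$ replaced by $(v,w)$. By (10), some query $x$ has $(v,w)\in Q(x)$.

Consider the first query for which $Q(x)$ contains $(u,w)$ or $(v,w)$. By (iv), all earlier answers agree for $\pi$ and $\pi'$, so both runs make this query. Hence $w\in X(\pi)\cup X(\pi')$. Taking probabilities gives
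$$0.99\cdot\frac25\le0.01+\frac{1+2(q+1)m}{W}.$$
Therefore $q+1\ge W/(8m)\ge(cT)^d/\log T$.

Finally, take $T=\lfloor c_1r(\log r)^{-6/d}\rfloor$ with $c_1=c_0/(21C_1)$. If $T\ge10$, then $T\le r$, the condition in (9) holds, and the lemma follows. If $T<10$, the asserted lower bound is at most $1$ for small $c$. □

**Theorem 10.** *Let $n\ge2$, $\beta\ge0$, $\sigma\ge0$, and $\eta\ge10^5\varepsilon\delta$. Every $q$-call solver, possibly randomized if $\sigma>0$ and deterministic if $\sigma=0$, satisfies*
$$q+1\ge c_n\kappa^{n-1}.$$
*If $n\ge3$, it also satisfies*
$$q+1\ge\frac{(c\kappa)^{n-1}}{(\log\kappa)^7}.$$
*Conversely, if $\sigma\le\varepsilon$, Algorithm 4 is a deterministic solver with $q\le(C\kappa)^{n-1}$.*

*Proof.* If $\kappa\ge3\cdot10^6$, apply Lemmas 7–9 with $r=10^{-6}\kappa$. Otherwise $10^5\le\kappa<3\cdot10^6$, and both lower bounds are at most $1$ for small $c_n$ and $c$. The converse follows from (7), because $L\le50\delta$ and $f(0)\le10^5\varepsilon\delta$ on every instance. □

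If $n\ge3$ and $\log\kappa\le2^n$, the factor $(\log\kappa)^7$ can be absorbed into $c^{n-1}$. In that range the upper and lower bounds agree up to the absolute constant in the base.

*Remark 11.* Condition (2) cannot simply be dropped from Theorem 6. Let $\sigma>0$ and $\eta\ge10^5\varepsilon\delta$. In the proof of Lemma 7, take $G\equiv e_1$, a fine lattice $Y$, and $f=S_Y$. The constant answer $(0,e_1)$ then satisfies (1), and the estimate in (8) holds at every point. So any algorithm that stops fails, on some function of this family, with probability at least $9/10$.

## 6. Conclusions

In the inexact model of [7], a stationarity certificate can be computed at every positive accuracy without (A1), without (A2), and without knowledge of the errors. When $\beta+\eta\le\varepsilon\delta/4$, the number of oracle calls is linear in the dimension up to logarithms. For larger errors it grows at most like $(C\kappa)^{n-1}$. Theorem 10 shows that this growth is essentially unavoidable when $\eta\ge10^5\varepsilon\delta$, and that randomization does not help once $\sigma>0$. The lower bounds do not cover smaller value errors. We also do not know whether the factor $\log(2+L/\delta)$ multiplying $(C\kappa)^{n-1}$ in (7) is needed.
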